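# How Large Must the Parts Be? Global Optimality in Part-wise Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a user who only gives feedback on partial configurations can be led to a globally near-optimal one. Known guarantees for part-wise Coactive Learning are local, while local elicitation of generalized additive utilities relies on calibration queries over complete outcomes. We determine the part size at which calibration can be dropped. Suppose that the user compares configurations differing in at most $k$ of their $n$ basic parts. For utilities with pairwise interactions, the worst-case relative regret can be made to vanish if and only if $k/\sqrt n\to\infty$. If each part interacts with a bounded number of others, the optimal regret is $\Theta(1/k)$, regardless of the treewidth and the number of parts. Both guarantees hold for every maximizer of every utility in the model that fits the answers. In contrast, part-wise improvements leave constant regret even when a perfectly informative user may edit a third of the configuration.

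## Introduction

Constructive preference elicitation deals with objects, such as schedules and layouts, that are too large for a user to evaluate at once. Dragone et al. (2018) address this by splitting a configuration into parts and asking for feedback on one part at a time. Their analysis concerns local optima, and they point to global regret as the quantity that is hard to control from partial configurations. They leave the size of the parts to the designer. This raises a basic question: how large must the parts be for the feedback to determine a good *complete* configuration?

Enlarging the parts does not make local optima good. A configuration can have constant relative regret although no change to a third of its parts improves it. A learner can do more than local search, however. It can ask about configurations that it would never recommend, and use the structure of the utility to combine the answers. We determine how far this goes when the user compares configurations that differ in at most $k$ parts. Regret is measured relative to the total swing of the utility, defined below.

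1. **A square-root threshold.** For pairwise utilities, with arbitrary weights, domains and interaction graph, regret $O((\sqrt n/k)^{1/3})$ is achievable (Theorem 1). For $k=O(\sqrt n)$, every learner has constant regret (Theorem 2).
2. **Sparse networks.** If each part interacts with at most $\Delta$ others, through features of any order, regret $32\Delta^4/k$ is achievable (Theorem 3). The rate $1/k$ is optimal already on a path (Proposition 1).
3. **Improvements do not suffice.** If the user returns improvements instead of comparisons, constant regret is unavoidable up to $k=\lfloor(n-1)/3\rfloor$, even on a star (Proposition 2).

The threshold has a simple source. Changing $k$ of $n$ similar parts exposes the curvature of the utility at scale $(k/n)^2$, while ordinal answers resolve utility at scale $1/n$. Below $k=\sqrt n$, curvature can stay hidden and still move the optimum. Our main work is to show that no pairwise utility, however uneven its weights, can hide its optimum above this threshold.

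We first review earlier work. The Method section defines the protocol and the learner, and the Analysis section presents the results. The two longer proofs are given in full in the Supplementary Material.

## Related Work

Generalized additive independent (GAI) utilities go back to Fishburn (1967), and GAI networks to Gonzales and Perny (2004). Braziunas and Boutilier (2005) elicit each factor with local gambles, and then put the factors on a common scale with queries about complete outcomes. We use neither gambles nor global queries. In exchange, we recover a near-optimal configuration and not the utility itself.

Coactive Learning (Shivaswamy and Joachims 2015) learns from improvements. Its local variants aim at local optimality (Goetschalckx, Fern, and Tadepalli 2014; Dragone et al. 2018). The related problem of online inverse optimization now has optimal regret bounds (Sakaue 2026; Gupta et al. 2026). Those bounds compare with the best action available in each round, so in a part-wise protocol they bound only conditional regret. Work on optimization from comparisons, such as Fox and Woodruff (2026), lets the compared solutions be arbitrarily far apart.

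The closest result is by Bhatia et al. (2021). They introduce comparisons involving $k$ data points and prove a $\Theta(1/k)$ excess risk for utilities that are additive across the points. Their trade-off between query size and accuracy is the one we study. With interacting parts, the value of a change depends on its context. Theorem 2 shows that no vanishing rate depending on $k$ alone is then possible. Kaznatcheev, Cohen, and Jeavons (2020) study objective functions that have the same improving single-variable moves, in order to bound the length of local search. We ask what agreement on $k$-variable moves implies about global optima.

Our proofs borrow two ideas. Lemma 1 is a Shapley–Folkman type rounding argument (Starr 1969). The random orders in the proof of Theorem 3 are those of cooperative game theory (Weber 1988), and the property we require of them is akin to sequential obedience (Morris, Oyama, and Takahashi 2024).

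## Method

**Setting.** There are $n$ basic parts with finite domains, and the configurations form the product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$. Hard constraints may restrict each basic part arbitrarily, but different parts interact only through the utility. For $P\subseteq[n]$, we write $x_P\circ y_{\overline P}$ for the configuration that follows $x$ on $P$ and $y$ elsewhere.

The user has a utility $u(x)=\langle\boldsymbol w^*,\boldsymbol\phi(x)\rangle$, with known features and unknown weights. The model has *order* $r$ if each feature depends on at most $r$ basic parts, and it is *pairwise* if $r=2$. Its *GAI network* joins two basic parts whenever some feature depends on both.

**Regret.** Let $\mathrm{REG}(y)=\max_xu(x)-u(y)$. The *swing* $L_i$ of part $i$ is the largest change of $u$ obtainable by modifying that part alone. We measure regret against the total swing
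$$\|u\|=\sum_{i=1}^nL_i,$$
which always satisfies $\mathrm{REG}(y)\le\|u\|$. For additive utilities, $\|u\|=\max u-\min u$.

If $u$ is a sum of nonnegative subutilities of order $r$ on domains of size at most $d$, then $\|u\|\le rd^r\max u$, as one sees by evaluating $u$ at a uniformly random configuration. In that case our bounds are also multiplicative guarantees.

**Interacting through parts.** A *$k$-comparison* shows two partial configurations on the same set of at most $k$ parts, in a common context. The user says which is better, or reports a tie. A *$k$-improvement query* shows one partial configuration on at most $k$ parts, and the user improves it with the context fixed. Answers are exact. Only the neighbors of the selected parts in the GAI network are relevant as context.

A utility $v$ is *$k$-consistent* with $u$ if
$$u(x)>u(x')\ \Longrightarrow\ v(x)>v(x')$$
whenever $x$ and $x'$ differ in at most $k$ parts.

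**The algorithm.** Our upper bounds apply to the following learner.

1. Ask all $k$-comparisons.
2. Find any $\boldsymbol w$ such that $\langle\boldsymbol w,\boldsymbol\phi(x)-\boldsymbol\phi(x')\rangle\ge1$ whenever $x$ was strictly preferred to $x'$.
3. Recommend any maximizer of $v=\langle\boldsymbol w,\boldsymbol\phi\rangle$.

Step 2 is a linear program, for which a multiple of $\boldsymbol w^*$ is feasible. Its solution is $k$-consistent with $u$. On a network of maximum degree $\Delta$, step 1 needs at most $(nd^{\Delta+2})^k$ queries. On dense networks it needs exponentially many. Our subject is the size of the queries, and we do not optimize their number or the cost of step 3.

## Analysis

We begin with the main result. It makes no assumption on the network or on the relative sizes of the weights.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. If $u$ and $v$ are pairwise and $v$ is $k$-consistent with $u$, then every maximizer $y$ of $v$ satisfies*
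$$\mathrm{REG}(y)\le c_0\left(\frac{\sqrt n}{k}\right)^{1/3}\|u\|.$$

*Proof.* We outline the argument, which is given in full in the Supplementary Material. Suppose that $u$ prefers some $x$ to $y$ by a wide margin. Switch a set of at most $k$ parts from $x$ to $y$, and let the context move continuously from $x$ to $y$. The gains under $u$ and $v$ change sign at almost the same point, so a certain $2\times2$ determinant is small.

We apply this to a fixed anchor set, containing the most influential parts, together with zero, one or two out of $m$ remaining blocks. An exact identity extrapolates these determinants to the complete switch from $x$ to $y$, multiplying the error by $O(m^2)$. For a suitable anchor, the least influential parts act as a fine adjustment and keep almost all the errors small enough. The extrapolation then contradicts the disagreement between $u$ and $v$. ∎

Our lower bounds hold for adaptive, randomized learners with unlimited queries. Each uses two utilities that produce identical answers. If their two regrets sum to at least $G$ at every configuration, the expected regret is at least $G/2$ for one of them. Parts that a construction does not mention have no effect on the utility.

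**Theorem 2.** *Let $r\ge2$, $n\ge10r$ and $1\le k\le n/10$. There is a model of order $r$ on $n$ binary parts in which every learner using $k$-comparisons has, for some nonconstant $u$,*
$$\mathbb E\,\mathrm{REG}\ge c_r\min\{1,\ n^{r-1}/k^r\}\,\|u\|,$$
*where $c_r>0$ depends only on $r$.*

*Proof.* Let $p=\lfloor(n-1)/4\rfloor$, so that $p\ge n/5\ge2\max\{k,r\}$. Take one part $z$ and $4p$ further parts. Let $t\in[-p,3p]$ be the number of ones among the latter, minus $p$. Define
$$u_\pm=z\left(t+\tfrac12\right)-3(1-z)t\pm\lambda t^r,\qquad \lambda=\frac{\min\{k^{-r},p^{1-r}\}}{r3^r}.$$
The last term has slope at most $1/3$ in absolute value. Hence both utilities increase in $t$ when $z=1$ and decrease in $t$ when $z=0$.

It remains to compare $(z,t)=(1,t_1)$ with $(0,t_0)$, where $|t_1-t_0|\le k$. Without the last term, the difference is $\delta=t_1+3t_0+\frac12$, and $|\delta|\ge\frac12$. Both $|t_0|$ and $|t_1|$ are at most $\min\{3p,\,2\max(|\delta|,k)\}$.

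- If $|\delta|\le k$, the last term contributes at most $\lambda rk(2k)^{r-1}<\frac12$.
- If $|\delta|>k$, it contributes at most $2\lambda rk|\delta|(3p)^{r-2}<|\delta|$.

So $u_+$ and $u_-$ answer all $k$-comparisons identically.

The best configurations with $z=1$ and with $z=0$ differ in utility by $\frac12\pm G$, where
$$G=\lambda\big(3^r-(-1)^r\big)p^r\ge\frac{8}{9r}\min\{(p/k)^r,p\}>1.$$
Thus the two regrets always sum to at least $G/2$. Since $\|u_\pm\|\le26p$, the claim follows. ∎

For $r=2$, Theorems 1 and 2 show that vanishing worst-case relative regret is possible exactly when $k/\sqrt n\to\infty$. For larger $r$, Theorem 2 shows that the pairwise assumption in Theorem 1 cannot be removed. On sparse networks, however, the dependence on $n$ disappears at every order.

**Theorem 3.** *Let $u$ and $v$ belong to a model whose GAI network has maximum degree at most $\Delta$, where $\Delta\ge1$. If $v$ is $k$-consistent with $u$, then every maximizer $y$ of $v$ satisfies*
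$$\mathrm{REG}(y)\le\frac{32\Delta^4}{k}\,\|u\|.$$

*Proof.* Again the full argument is in the Supplementary Material. Sort the parts by swing and cut them into blocks of size $k$. There is a random order of switching the blocks from a true optimum to $y$ in which each block has nonnegative expected gain under $v$. Distant parts can be given independent contexts, so $k$-comparisons simulate these averages up to the swing of $O(\Delta^4)$ parts per block. The error for the most influential block is charged to its neighbors. ∎

**Proposition 1.** *Let $n\ge4k+1$. There is a pairwise model on a path of binary parts in which every learner using $k$-comparisons has $\mathbb E\,\mathrm{REG}\ge\|u\|/(82k)$ for some nonconstant $u$.*

*Proof.* For $h\in\{2k,6k\}$, let
$$u_h(x)=-8k\sum_{i=1}^{4k}\mathbf 1[x_i\ne x_{i-1}]-hx_0+\sum_{i=1}^{4k}x_i.$$
Both utilities decide a $k$-comparison lexicographically: first by the number of disagreements, then by $x_0$, then by the last sum. Any configuration with $x_0=0$ has regret at least $2k$ under $u_{2k}$. Any configuration with $x_0=1$ has regret at least $2k$ under $u_{6k}$. Finally, $\|u_h\|\le82k^2$. ∎

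We now return to improvement feedback. A user who always returns a best partial configuration is conditionally $\alpha$-informative with $\alpha=1$, in the sense of Dragone et al. (2018). Even this user may reveal too little.

**Proposition 2.** *Let $1\le k\le\lfloor(n-1)/3\rfloor$. There is a pairwise model on a star, with domains of size at most three, in which every learner using $k$-improvement queries has $\mathbb E\,\mathrm{REG}\ge\|u\|/48$ for some nonconstant $u$. This holds for a user who always returns a best partial configuration.*

*Proof.* Let $p=\lfloor(n-1)/3\rfloor$. Take a center $z\in\{0,1,*\}$ and $3p$ binary leaves, of which $N_j$ have value $j$. The utility is $0$ if $z=*$ and $a_z(N_z-2p-\frac12)$ otherwise. Here $(a_0,a_1)$ is $(2,1)$ or $(1,2)$.

If a query fixes the center, its set of best answers does not depend on $(a_0,a_1)$. If the center is free, the largest attainable values of $N_0$ and $N_1$ sum to at most $4p$. So at most one value of $z$ permits positive utility. If such a value exists, the best answer assigns it to the center and to all free leaves. Otherwise, the best answers are those with $z=*$. With a common tie-breaking rule, the two users therefore answer identically.

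Their regrets always sum to at least $p-\frac12\ge p/2$, and $\|u\|\le12p$. ∎

In summary, at any fixed small accuracy, comparisons need $\Theta(\sqrt n)$ parts for pairwise utilities and a constant number on bounded-degree networks. Improvements can need $\Omega(n)$ parts.

## Conclusion

We have determined how large the parts must be for ordinal feedback to identify a globally near-optimal configuration, both for pairwise utilities and for bounded-degree GAI networks. Global calibration is unnecessary above these sizes, and no learner can succeed below them. It matters that the learner chooses both alternatives, since a user who freely improves a part may never face the decisive trade-off.

Several questions remain. For pairwise utilities with $\sqrt n\ll k\le n/10$, the optimal regret lies between the orders $n/k^2$ and $(\sqrt n/k)^{1/3}$. We do not know whether polynomially many comparisons achieve the guarantee of Theorem 1. Noisy answers and hard constraints that couple different parts are also outside our analysis.

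## Supplementary Material

### Three lemmas

We track both utilities at once, using vectors $p=(p^u,p^v)\in\mathbb R^2$. Call $p$ *concordant* if $p^u>0$ implies $p^v>0$, and $p^u<0$ implies $p^v<0$. Under $k$-consistency, every change of at most $k$ parts has a concordant gain vector.

**Lemma 1 (rounding).** *Let $Y_1,\dots,Y_q\subset\mathbb R^2$ be finite sets, in each of which the $u$-coordinates differ by at most $t$. Suppose that all points of $Y_1+\dots+Y_q$ are concordant. Then for every $p\in\sum_j\operatorname{conv}Y_j$,*
$$p^v\ge0\Rightarrow p^u\ge-t,\qquad p^v\le0\Rightarrow p^u\le t.$$

*Proof.* Parametrize $p$ by a product of simplices, and minimize $p^u$ subject to $p^v\ge0$. There is only one added constraint, so some minimizer lies on an edge or at a vertex of the product. The endpoints of an edge differ in only one $Y_j$. One endpoint has nonnegative $v$-coordinate, and hence nonnegative $u$-coordinate. So the minimum is at least $-t$. The other implication is symmetric. ∎

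The next lemma shows that a small supply of small summands improves the precision, even in the presence of much larger ones.

**Lemma 2 (fine rounding).** *Let $t>0$, and let $D(\theta)=D_0+\sum_{l=1}^q\theta_lJ_l$ map $[0,1]^q$ to $\mathbb R^2$. Suppose that $D$ is concordant at all vertices, that $|J_l^u|\le t$ for all $l$, and that*
$$D^u(\mathbf 0)\le-9t,\qquad D^u(\mathbf 1)\ge9t,\qquad\sum_{l:\,|J^u_l|\le s}|J_l^u|\ge13t.$$
*Then $D^v(\theta)=0$ implies $|D^u(\theta)|\le3s$.*

*Proof.* Choose a set $Z$ of coordinates with $|J_l^u|\le s$ and $13t\le\sum_{l\in Z}|J_l^u|\le14t$. Let $\sigma_l=\operatorname{sign}J_l^u$ on $Z$, and $\sigma_l=0$ elsewhere.

First assume that $D^v(\theta)=0$ and $\theta_l\in[\frac14,\frac34]$ on $Z$. Lemma 1 gives $|D^u(\theta)|\le t$. Consider the points of the cube that agree with $\theta$ on $Z$ and have the same value of $D^u$. They form a polytope whose vertices have at most one fractional coordinate outside $Z$. Write $\theta$ as a mixture of these vertices, and round that coordinate at random without bias. This gives a random point $\xi$, integral outside $Z$, with
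$$\xi_Z=\theta_Z,\qquad \mathbb E\xi=\theta,\qquad |D^u(\xi)|\le2t.$$

We have $D^u(\xi+\sigma/4)>t$ and $D^u(\xi-\sigma/4)<-t$. By Lemma 1, $D^v$ is positive at the first point and negative at the second. Hence $\kappa=\sum_l\sigma_lJ_l^v$ is positive, and
$$\xi'=\xi-\frac{D^v(\xi)}{\kappa}\,\sigma$$
lies in the cube and has $D^v(\xi')=0$. Apply Lemma 1 to the face containing $\xi'$ on which only $Z$ is free. It gives $|D^u(\xi')|\le s$. Since $\kappa$ does not depend on $\xi$, we have $\mathbb E\xi'=\theta$. Thus $|D^u(\theta)|\le s$.

For the general case, set all coordinates in $Z$ to $\frac12$. Setting all others to $0$ gives $D^u\le-2t$, and setting them to $1$ gives $D^u\ge2t$. By Lemma 1, $D^v$ has a zero $\theta''$ between these two points. For any zero $\theta$ of $D^v$, the first case applies to both $\theta''$ and $\theta'=(\theta+\theta'')/2$. The claim follows from $\theta=2\theta'-\theta''$. ∎

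A set function is *quadratic* if it is a polynomial of degree at most two in the membership indicators. The last lemma finds a set near which two quadratic functions both stay away from zero. Fix $R=10^6$.

**Lemma 3 (anchor).** *Let $f_1,f_2$ be quadratic functions on the subsets of $A$, each changing by at most $t>0$ when one element is added. Let $b\ge R$ be an integer, and suppose that*
$$M_j:=\max_{|T|\le2b}|f_j(T)|\ge Rt\qquad(j=1,2).$$
*Then there is a set $T_0$ with $|T_0|\le4b$ and the following property. In every partition of $A\setminus T_0$ into blocks of size at most $b/R$, one can mark at most $4R$ blocks so that*
$$|f_j(T_0\cup I)|\ge M_j/68\qquad(j=1,2)$$
*whenever $I$ is a union of at most two unmarked blocks.*

*Proof.* We use two elementary facts.

(a) For any quadratic $f$ and any partition $T=U_1\cup\dots\cup U_6$,
$$f(T)=\sum_{i<i'}f(U_i\cup U_{i'})-4\sum_if(U_i)+10f(\emptyset).$$
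Hence $|f_j|\le49M_j$ on sets of size at most $6b$.

(b) If a quadratic polynomial is bounded in absolute value by $M$ at $0,\frac12,1$, then its linear and quadratic coefficients are at most $8M$ in absolute value.

Let $T_j$ attain $M_j$. Draw a set $T(z)$ with independent inclusion probabilities $(1-z)\mathbf 1_{T_1}+z\mathbf 1_{T_2}$. Then $\mathbb Ef_j(T(z))$ is a quadratic polynomial in $z$, with absolute value $M_j$ at an endpoint of $[0,1]$. Lagrange interpolation from any three of the points $0,\frac14,\frac12,\frac34,1$ to an endpoint has coefficients of total absolute value at most $17$. So each polynomial has absolute value below $M_j/17$ at no more than two of these five points. Fix a point $z$ at which neither does.

For $T\subseteq T_1\cup T_2$ and $i\in T_1\cup T_2$, let $\delta_i=f_j(T\triangle\{i\})-f_j(T)$. Toggle each $i$ with $\delta_i>0$ independently with a common probability. The expected value of $f_j$ is quadratic in that probability, and its linear coefficient is the sum of the positive $\delta_i$. Apply (a) and (b), and repeat for the negative $\delta_i$. This gives $\sum_i|\delta_i|\le784M_j$. By the Efron–Stein inequality (Efron and Stein 1981),
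$$\operatorname{Var}f_j(T(z))\le\tfrac14\,\mathbb E\sum_i\delta_i^2\le196\,tM_j.$$
By Chebyshev's inequality, a deviation from the mean exceeding $M_j/34$ has probability less than $\frac12$. Some outcome $T_0$ therefore satisfies $|f_j(T_0)|\ge M_j/34$ for both $j$.

Fix a partition and an index $j$. Call a union $I$ of one or two blocks *bad* if $|f_j(T_0\cup I)|<M_j/68$. Suppose there are $R$ disjoint bad unions. Let $\psi(q)$ be the average of $f_j$ over all ways of adding $q$ of them to $T_0$. This is a polynomial of degree at most two in $q$, and (a) bounds it by $49M_j$ at $q=0,R/2,R$. By (b),
$$|\psi(1)-\psi(0)|\le784M_j/R<M_j/68.$$
This contradicts $|\psi(0)|\ge M_j/34$ and $|\psi(1)|<M_j/68$. A maximal family of disjoint bad unions thus has fewer than $R$ members. Mark its blocks, for each $j$. ∎

### Proof of Theorem 1

Assume that $\mathrm{REG}(y)>0$. Normalize $\|u\|=1$, and let $\varepsilon=\mathrm{REG}(y)\le1$. For a large absolute constant $K\ge R$, set
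$$b=\lceil K\sqrt n/\varepsilon\rceil,\qquad b_0=\lceil1024\,b/\varepsilon^2\rceil.$$
We assume $k\ge4b_0$ and derive a contradiction. This shows that $k<4b_0=O(K\sqrt n/\varepsilon^3)$, which proves the theorem. The constants in $O(\cdot)$ are absolute and independent of $K$.

**Step 1: choosing a rival.** Let $\ell_i=L_i+1/n$ and $\ell(T)=\sum_{i\in T}\ell_i$, so that $\ell([n])=2$. Let $\tau(T)$ be the $b_0$-th largest $\ell_i$ in $T$, or zero if $|T|<b_0$. This function is monotone and at most $2/b_0$. Define the penalty
$$\pi(T)=\tfrac\varepsilon8\,\ell(T)+3b\,\tau(T)\le\varepsilon/2.$$
Let $x^*$ maximize $u$. Choose $V\subseteq[n]$ to maximize $u(x^*_V\circ y_{\overline V})-\pi(V)$, and put $x=x^*_V\circ y_{\overline V}$. Comparison with the choice $[n]$ gives $u(x)-u(y)\ge\varepsilon/2$. Since $y$ maximizes $v$, consistency forces $|V|>k$.

For $T\subseteq V$, let $W(T)\in\mathbb R^2$ be the pair of utilities of $y_T\circ x_{\overline T}$. This set function is quadratic. Let $J_{il}\in\mathbb R^2$ be the coefficient of the pair $\{i,l\}$, and for disjoint sets let $J(T,U)=\sum_{i\in T,\,l\in U}J_{il}$. The gain of $u$ from switching part $i$ always lies in $[-L_i,L_i]$, so
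$$\sum_l|J_{il}^u|\le2L_i.\tag{1}$$

Define the gains from switching $T$ first and last:
$$F(T)=W(T)-W(\emptyset),\qquad\Lambda(T)=W(V)-W(V\setminus T).$$
Their difference and mean are
$$C(T)=\Lambda(T)-F(T)=J(T,V\setminus T),\qquad H(T)=\tfrac12\big(F(T)+\Lambda(T)\big).$$
Because $W$ is quadratic, $H$ is additive over disjoint sets. The choices of $y$ and $V$ give
$$\Lambda^v(T)\ge0,\qquad F^u(T)\le-\tfrac\varepsilon8\ell(T)-3b\big(\tau(V)-\tau(V\setminus T)\big).\tag{2}$$
For $0<|T|\le k$, consistency then gives $\Lambda^u(T)\ge0$ and $F^v(T)<0$. For such $T$, in both coordinates,
$$C(T)>0,\qquad|H(T)|\le C(T)/2.\tag{3}$$

**Step 2: choosing an anchor.** Sort $V$ by decreasing $\ell_i$, and write $\tau=\tau(V)>0$. Let $B_0$ consist of the first $b_0-1$ elements, and let $A=V\setminus B_0$. Let $Y\subseteq A$ consist of the next $b$ elements, and $Z\subseteq A$ of the last $\lfloor|V|/2\rfloor$ elements. Then $\ell_i\le\tau$ on $A$, and $\ell_i\le4/|V|$ on $Z$.

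We apply Lemma 3, with $t=2\tau$, to
$$f_1(T)=\Lambda^u(B_0\cup T),\qquad f_2(T)=J^u(B_0\cup T,\ Z\setminus T).$$
Both are quadratic. By the definition of swing and (1), one element changes each by at most $t$. It remains to bound $M_1$ and $M_2$ from below.

Since $F^u(Y)\ge-b\tau$, (2) gives $\tau(V\setminus Y)\ge2\tau/3$. So $\ell_i\ge2\tau/3$ on $Y$, and (2) now gives $F^u(Y)\le-\varepsilon b\tau/12$. The function $g(T)=f_1(T\cup Y)-f_1(T)$ is affine on subsets of $A\setminus Y$. It satisfies $|g(T)|\le2M_1$ for $|T|\le b$, and $g(A\setminus Y)=F^u(Y)$. Splitting $A\setminus Y$ into at most $n/b$ pieces of size at most $b$ yields $|F^u(Y)|\le4nM_1/b$. Hence
$$M_1\ge\frac{\varepsilon b^2\tau}{48n}\ge\frac{K^2\tau}{48}\ge Rt.$$

Next let $S=\sum_{l\in Z}J^u(A\setminus\{l\},\{l\})$. The mean of $f_2$ over the $b$-subsets of $A$ is
$$\Big(1-\frac b{|A|}\Big)\Big(f_2(\emptyset)+\frac{b}{|A|-1}\,S\Big).$$
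As $|A|\ge2b$, this implies $|S|\le3M_2|V|/b$. On the other hand, $C^u(\{l\})\ge-F^u(\{l\})\ge\varepsilon/(8n)$ for every $l$, so
$$f_2(\emptyset)+S=\sum_{l\in Z}C^u(\{l\})\ge\frac{\varepsilon|V|}{24n}.$$
Using $\tau\le2/b_0$, we obtain $M_2\ge\varepsilon b/(96n)\ge K^2\tau/48\ge Rt$.

Take $T_0$ from Lemma 3, and call $B=B_0\cup T_0$ the anchor. Partition $V\setminus B$ into $m=O(|V|/b)$ nonempty blocks $Q_1,\dots,Q_m$ of size at most $b/R$. Mark $O(1)$ of them as in the lemma.

**Step 3: local determinants are small.** Write $[p,q]=p^vq^u-p^uq^v$, and define
$$P(T)=[H(T),C(T)].$$
Let $T$ be the union of $B$ and at most two blocks, so that $|T|\le b_0+6b\le k$. Consider
$$D_T(\theta)=F(T)+\sum_{l\in V\setminus T}\theta_l\,J(T,\{l\}).$$
Its values at vertices are gains from switching $T$, so they are concordant. By (1), the $u$-coefficients have absolute value at most $t$, and at most $s=8/|V|$ on $Z$.

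On the diagonal of the cube, $D_T$ runs from $F(T)$ to $\Lambda(T)$. It passes through a point $p$ with $p^v=0$, and $P(T)=[p,C(T)]=-p^uC^v(T)$. Lemma 1 gives
$$|P(T)|\le2\tau\,C^v(T).\tag{4}$$
If $T$ contains no marked block, Lemma 3 gives $\Lambda^u(T)\ge13t$ and $\sum_{l\in Z\setminus T}|J^u(T,\{l\})|\ge13t$. Moreover, $F^u(T)\le-\varepsilon(b_0-1)\tau/8\le-9t$. Lemma 2 then gives
$$|P(T)|\le\frac{24}{|V|}\,C^v(T).\tag{5}$$

**Step 4: extrapolation.** Set
$$h=H(B),\qquad a_i=H(Q_i),\qquad\beta_i=J(B,Q_i),\qquad\eta_i=C(Q_i),\qquad\gamma_i=\eta_i-2\beta_i.$$
Omitting the index denotes summation over all blocks. In particular, $\beta=C(B)$. The complete switch has gain $e=h+a=W(V)-W(\emptyset)$, where $e^v\ge0$ and $e^u\le-\varepsilon/2$.

The determinants for $B$, $B\cup Q_i$ and $B\cup Q_i\cup Q_j$ are
$$P_0=[h,\beta],\qquad P_i=[h+a_i,\ \beta+\gamma_i],$$
$$P_{ij}=[h+a_i+a_j,\ \beta+\gamma_i+\gamma_j-2J(Q_i,Q_j)].$$
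Let $S_1=\sum_i(P_i-P_0)$ and $S_2=\sum_{i<j}(P_{ij}-P_i-P_j+P_0)$. Bilinearity and the relation $\sum_{j\ne i}J(Q_i,Q_j)=\eta_i-\beta_i$ give
$$S_1=[a,\beta]+[h,\gamma]+\sum_i[a_i,\gamma_i],$$
$$S_2=[a,\gamma]-\sum_i[a_i,\gamma_i]-[h,\eta-\beta]-2\sum_i[a_i,\eta_i-\beta_i].$$
Consequently,
$$X_1:=S_1+3P_0=[e,\beta]+[h,\eta]+\sum_i[a_i,\eta_i-2\beta_i],\tag{6}$$
$$X_2:=S_2+2S_1+3P_0=[e,\eta]-\sum_i[a_i,\eta_i].\tag{7}$$
We will bound these quantities from both sides in terms of $N=\beta^v+\eta^v$, which is positive by (3).

**Step 5: the lower bound.** We first show that
$$\sum_i|\beta_i^v|\le64\beta^v/\varepsilon.\tag{8}$$
Let $\theta^+$ be the indicator of the parts $l\in V\setminus B$ with $J^v(B,\{l\})>0$, and let $G$ be the sum of these positive values. Then $G\ge\beta^v\ge|F^v(B)|>0$. For $\rho=|F^v(B)|/G$ we have $D_B^v(\rho\theta^+)=0$. By Lemma 1, (1) and (2),
$$-2\tau\le D_B^u(\rho\theta^+)\le(2\rho-\varepsilon/8)\,\ell(B).$$
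Since $\ell(B)\ge(b_0-1)\tau\ge32\tau/\varepsilon$, it follows that $\rho\ge\varepsilon/32$. So $G\le32\beta^v/\varepsilon$. This proves (8), because $\sum_i|\beta_i^v|\le2G-\beta^v$.

Let $\mu=\varepsilon^2/512$. Every block has $\ell(Q_i)\le b\tau\le\mu$. Hence $|a_i^u|\le\mu$, and $|\eta_i^u|,|\beta_i^u|\le2\mu$. By (3), $|a_i^v|\le\eta_i^v/2$. Therefore
$$|[a_i,\eta_i]|\le2\mu\eta_i^v,\qquad|[a_i,\beta_i]|\le\mu\eta_i^v+\mu|\beta_i^v|.$$
Both coordinates of $\beta$ and $\eta$ are positive, so $[e,\beta]\ge\varepsilon\beta^v/2$ and $[e,\eta]\ge\varepsilon\eta^v/2$. Finally, $h^v=e^v-a^v\ge-\eta^v/2$, $|h^u|\le1$ and $0<\eta^u\le2$. These imply $[h,\eta]\ge-2\eta^v$.

Substituting in (6) and (7), and using (8),
$$X_1\ge\tfrac\varepsilon4\beta^v-3\eta^v,\qquad X_2\ge\tfrac\varepsilon4\eta^v.$$
It follows that
$$\varepsilon X_1+13X_2\ge\varepsilon^2N/4.\tag{9}$$

**Step 6: the upper bound.** By their definitions, $|X_1|$ and $|X_2|$ are
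$$O\Big(m^2|P_0|+m\sum_i|P_i|+\sum_{i<j}|P_{ij}|\Big).\tag{10}$$
Let $C_i=C^v(B\cup Q_i)$ and $C_{ij}=C^v(B\cup Q_i\cup Q_j)$. These are positive by (3). The expressions in Step 4 give
$$\sum_iC_i=(m-2)\beta^v+\eta^v\le mN,$$
$$\sum_{j\ne i}C_{ij}=(m-3)C_i+\eta^v-\eta_i^v\le mC_i+N.$$
Also, (8) gives $C_i=O(N/\varepsilon)$ for each $i$.

By (5), the terms of (10) without a marked block contribute $O(m^2N/|V|)$. By (4), the terms with one of the $O(1)$ marked blocks contribute $O(\tau mN/\varepsilon)$. Since $m=O(|V|/b)$ and $\tau\le\varepsilon/b$, both contributions are
$$O(nN/b^2)=O(\varepsilon^2N/K^2).$$
For a sufficiently large absolute constant $K$, this contradicts (9). ∎

### Proof of Theorem 3

The bound is trivial if $k=1$, and the regret is zero if $k\ge n$. So assume $2\le k<n$. Let $x^*$ maximize $u$. For $T\subseteq[n]$, let $W(T)$ be the pair of utilities of $y_T\circ x^*_{\overline T}$. Define
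$$Y_i=\big\{\pm\big(W(T\cup\{i\})-W(T)\big):\ i\notin T\big\},\qquad\Gamma(Q)=\sum_{i\in Q}\operatorname{conv}Y_i.$$
Put $\chi=\Delta^4+1$. Distances below refer to the GAI network.

**Lemma 4.** *Suppose that $L_i\le t$ on $Q$. If $p\in\Gamma(Q)$ and $p^v\ge0$, then $p^u\ge-2(\chi+3|Q|/k)\,t$.*

*Proof.* At most $\Delta^4$ other parts lie within distance four of any part. So $Q$ can be colored greedily with $\chi$ colors such that parts of equal color are at distance at least five. Split the color classes into $q\le\chi+3|Q|/k$ groups of size at most $k/2$. Write $p=p_1+\dots+p_q$ accordingly.

Minimize the $u$-coordinate over the convex combinations of the $p_j$ that have nonnegative $v$-coordinate. The point $p/q$ is feasible. Some minimizer $z$ uses at most two groups, so it suffices to prove $z^u\ge-2t$.

Each part of either group is within distance two of at most one part of the other. Their union therefore splits into at most $k$ clusters of one or two parts, with different clusters at distance at least three. Associate with each cluster the union of its sets $Y_i$. Then $z$ lies in the sum of the convex hulls of these unions, since each hull contains zero.

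Select one vector from each union. Each is realized by changing one part, with prescribed values on its neighbors. The closed neighborhoods of the selected parts are disjoint, so all these changes can be made at once, and their gains add. The sum is thus concordant. Lemma 1 gives $z^u\ge-2t$. ∎

Sort the parts by decreasing swing. Cut them into blocks $Q_0,Q_1,\dots,Q_m$ of size $k$, the last possibly smaller. Let $t_j$ be the largest swing in $Q_j$. For $j\ge1$, this is at most the average swing in $Q_{j-1}$, so
$$\sum_{j\ge1}t_j\le\|u\|/k.\tag{11}$$

Consider switching the blocks from $x^*$ to $y$ in some order. Given nonnegative weights on the blocks, order them by increasing weight. By summation by parts, the weighted sum of their $v$-gains is a nonnegative combination of terms $W^v([n])-W^v(T)$. Each such term is nonnegative, because $y$ maximizes $v$. By the minimax theorem, there is a random order in which the expected gain $p_j$ of every block has $p_j^v\ge0$. The gains telescope, so $\sum_jp_j^u=-\mathrm{REG}(y)$.

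A block can be switched one part at a time, so $p_j\in\Gamma(Q_j)$. Lemma 4 gives
$$p_j^u\ge-2(\chi+3)\,t_j\qquad(j\ge1).\tag{12}$$

The first block needs a different argument, since $t_0$ can be large. Let $U$ be the set of its neighbors outside $Q_0$. Then $|U|\le\Delta k$, and $L_l\le t_1$ on $U$. The gain from switching $Q_0$ is a function $D(T)$ of the set $T\subseteq U$ of neighbors already switched, and $p_0$ is an average of its values. If $D^v(T)\ge0$ for all $T$, consistency gives $p_0^u\ge0$.

Otherwise, since $p_0^v\ge0$, there are two sets differing in one element at which $D^v$ is respectively negative and nonnegative. Adding an element $l$ changes $D$ by
$$\big(W(Q_0\cup T\cup\{l\})-W(Q_0\cup T)\big)-\big(W(T\cup\{l\})-W(T)\big)\in2\operatorname{conv}Y_l.$$
The segment between the two values of $D$ therefore contains a point $z$ with $z^v=0$ and $z^u\ge-2t_1$.

The same identity shows that any two values of $D$ differ by an element of $2\Gamma(U)$. By convexity, $p_0-z\in2\Gamma(U)$. Since $(p_0-z)^v\ge0$, Lemma 4 gives
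$$p_0^u\ge-\big(2+4(\chi+3\Delta)\big)\,t_1.\tag{13}$$
Combining (11), (12) and (13),
$$\mathrm{REG}(y)\le(6\chi+12\Delta+8)\frac{\|u\|}{k}\le\frac{32\Delta^4}{k}\,\|u\|.\qquad∎$$
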